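# THE COST OF AN EXACT SECOND-ORDER STOPPING TEST IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stopping test used by Zhou and Sun for their nonmonotone second-order steplength method asks for a gradient of norm at most $\varepsilon$ and an exactly positive semidefinite Hessian. We study how many evaluations are needed to pass this test in a fixed dimension $n$, when the Hessian is Lipschitz continuous and the objective exceeds its initial value by a fixed margin outside a ball. A randomized method is shown to need $O(\varepsilon^{-3n/(n+6)})$ evaluations on average. For large $n$, and a Lipschitz constant large enough in terms of $n$, we prove a lower bound for all randomized methods which shows that the optimal exponent is $3-18/n+O(\ln n/n^2)$. Both bounds hold with $\varepsilon+\gamma$ in place of $\varepsilon$ if eigenvalues down to $-\gamma$ are tolerated, where $0\le\gamma\le\sqrt\varepsilon$.

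*Mathematics subject classification:* 65K05, 90C30, 90C60.

*Key words:* Second-order stationary point, Negative curvature, Evaluation complexity, Lower bound, Unconstrained optimization.

## 1. Introduction

We are concerned with the problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where $f$ has gradient $g$ and a Lipschitz continuous Hessian $H$, and with the cost of finding a point such that
$$\|g(x)\|\le\varepsilon,\qquad \lambda_{min}(H(x))\ge-\gamma.\tag{1.2}$$

Zhou and Sun [13] combined McCormick's second-order Armijo rule [10] with the nonmonotone rule of Grippo, Lampariello and Lucidi [7]. They proved that, on a bounded level set, all limit points of their method NSOSM satisfy the second-order necessary conditions. The optimality test in their program is (1.2) with $\gamma=0$. Their theorem does not say whether this test is ever passed, or how soon a better method could pass it.

For $\gamma>0$, cubic regularization reaches (1.2) in $O(\varepsilon^{-3/2}+\gamma^{-3})$ evaluations [6, 11]. Matching lower bounds are due to Carmon et al. [5] for the first term and to Arjevani et al. [3] for the second, the latter being stated for zero-respecting algorithms. Their examples use a new dimension for each evaluation, so they do not apply when $n$ is fixed and the tolerances tend to zero. The examples in [6] concern particular methods.

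In fixed dimension, first-order stationarity under a Lipschitz gradient was studied by Vavasis [12], Bubeck and Mikulincer [4], and Hollender and Zampetakis [8]. The recent preprint [14] treats first-order stationarity in a box with a second-order oracle, and [9] proves PLS-hardness of constrained second-order stationarity in the square. Under a Lipschitz Hessian, a first-order lower bound cannot have an exponent above $3/2$. We know of no earlier lower bound for (1.2) in fixed dimension that holds for all methods and exceeds this exponent.

In this paper we determine the exponent up to $O(\ln n/n^2)$. Put $\delta=\varepsilon+\gamma$, with $0\le\gamma\le\sqrt\varepsilon$. For the functions of Definition 2.1, with $n$ large and the Lipschitz constant large in terms of $n$, the optimal expected number of evaluations for small $\delta$ lies between constant multiples of
$$\delta^{-3+18/n+O(\ln n/n^2)}\qquad\text{and}\qquad\delta^{-3+18/(n+6)}.$$

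The upper bound joins Aldous's random sampling for local search [2] to the use of a grid before a descent method [4, 12]. The lower bound is the main part of the paper. It borrows hidden random paths from discrete local search [1, 2] and sequential revelation of information from [5]. Its new ingredient is a periodic function that has negative curvature everywhere outside a hidden target, and that can be nested inside a larger function of the same kind at the cost of a bounded number of variables.

The following notation is used.

1. $\|\cdot\|$ is the Euclidean norm or the induced operator norm.
2. $\operatorname{supp}\tau$ is the closed support of $\tau$.
3. $c$ and $C$ are positive constants that may change from line to line. They never depend on the tolerances.
4. $a\asymp b$ means $cb\le a\le Cb$.

Section 2 gives the method and the upper bound. Section 3 proves the lower bound. Section 4 returns to NSOSM, and Section 5 concludes.

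## 2. A Randomized Second-order Method

We begin with the functions and the measure of cost.

**Definition 2.1.** *The class $\mathcal F_n(L)$ consists of the functions $f\in C^2(R^n)$ whose Hessian is $L$-Lipschitz and which satisfy $f(x)\ge f(0)+1$ whenever $\|x\|\ge1$.*

This is a quantitative form of the bounded level set assumption of [13], with starting point $0$.

**Definition 2.2.** *A query at $x$ returns $f(x)$, $g(x)$ and $H(x)$. The cost of a randomized algorithm is the supremum, over $f\in\mathcal F_n(L)$, of the expected number of queries up to the first one at a point satisfying (1.2). The infimum of the cost over all algorithms is denoted by $Q_n(L;\varepsilon,\gamma)$.*

Arithmetic operations are not counted. In this section $0<\varepsilon\le1/4$ and $0\le\gamma\le\sqrt\varepsilon$. As in proofs of the maximum principle, we gain room in the curvature condition by a small perturbation that is concave where it matters:
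$$F(x)=f(x)+\varepsilon e^{-\|x\|^2/4},\qquad\Omega=\{x\mid F(x)\le F(0)\}.\tag{2.1}$$
The Hessian of $F$ is Lipschitz with constant $L_1=L+1$.

**Lemma 2.3.** *Let $f\in\mathcal F_n(L)$. Then $\Omega$ lies in the open unit ball, and (1.2) holds at every $x\in\Omega$ with*
$$\|\nabla F(x)\|\le\varepsilon/2,\qquad\lambda_{min}(\nabla^2F(x))\ge-\delta/6.\tag{2.2}$$

*Proof.* If $\|x\|\ge1$, then $F(x)>f(0)+1\ge F(0)$. In the unit ball the perturbation has gradient of norm at most $\varepsilon/2$, and its Hessian is
$$\varepsilon e^{-\|x\|^2/4}\left(\tfrac14xx^T-\tfrac12I\right)\preceq-\tfrac{\varepsilon}{6}I.$$
Hence (2.2) gives $\|g(x)\|\le\varepsilon$ and $\lambda_{min}(H(x))\ge-\gamma/6$. $\square$

A *cubic step* [11] replaces $x$ by $x+p$, where $p$ is a global minimizer of
$$\mathcal M(p)=\nabla F(x)^Tp+\tfrac12p^T\nabla^2F(x)p+\tfrac{L_1}6\|p\|^3.$$

**Lemma 2.4.** *If $x\in\Omega$, then $F\le F(x)$ on the segment $[x,x+p]$. Moreover, either $x+p$ satisfies (1.2) or $F(x+p)\le F(x)-c\delta^3$, where $c$ depends only on $L$.*

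*Proof.* Comparing $p$ with $-p$ gives $\nabla F(x)^Tp\le0$. Using $p^T\nabla\mathcal M(p)=0$, we obtain for $0\le t\le1$
$$F(x+tp)-F(x)\le\mathcal M(tp)=\Big(t-\frac{t^2}2\Big)\nabla F(x)^Tp+\Big(\frac{t^3}6-\frac{t^2}4\Big)L_1\|p\|^3\le0.$$
At $t=1$ the decrease is at least $L_1\|p\|^3/12$. The necessary optimality conditions for $p$ and Taylor's theorem give
$$\|\nabla F(x+p)\|\le L_1\|p\|^2,\qquad\nabla^2F(x+p)\succeq-2L_1\|p\|I.$$
Since $\delta^2\le4\varepsilon$, (2.2) holds at $x+p$ unless $\|p\|>\delta/(12L_1)$. $\square$

Divide $[-1,1]^n$ into $G=(2/h)^n$ closed cubic cells of side $h=2/\lceil\delta^{-6/(n+6)}\rceil$. Two cells are *adjacent* if they intersect. One query at the centre of a cell $Z$ gives the quadratic Taylor polynomial of $F$ there. Let $\omega(Z)$ be its minimum over $Z$, attained at $x(Z)$. With $e=L_1(\sqrt n\,h)^3$, we have
$$|\omega(Z)-\min_ZF|\le e,\qquad F(x(Z))\le\omega(Z)+e.\tag{2.3}$$

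**Algorithm 2.5.** *(The algorithm stops as soon as a queried point satisfies (1.2).)*

*Step 1.* Sample $S=\lceil\sqrt G\rceil$ cells independently and uniformly. Let $Z_0$ have the least value of $\omega$ among them. Call a cell $Z$ *low* if $\omega(Z)<\omega(Z_0)$.

*Step 2.* Let $x$ be whichever of $0$ and $x(Z_0)$ has the smaller value of $F$. Take cubic steps until $F(x)<\omega(Z_0)-e$.

*Step 3.* By breadth-first search from a cell containing $x$, find its connected component $\mathcal C$ in the adjacency graph of low cells. Let $Z_1$ minimize $\omega$ over $\mathcal C$. Replace $x$ by $x(Z_1)$ if this decreases $F$.

*Step 4.* Take cubic steps from $x$.

**Theorem 2.6.** *For all $n\ge1$, $L>0$, $0<\varepsilon\le1/4$ and $0\le\gamma\le\sqrt\varepsilon$,*
$$Q_n(L;\varepsilon,\gamma)\le C\delta^{-3n/(n+6)},$$
*where $C$ depends only on $n$ and $L$.*

*Proof.* By (2.3) and Lemma 2.4, Step 2 takes at most $1+2e/(c\delta^3)$ cubic steps. After it, the set $\{F\le F(x)\}$ lies in $\Omega$, and by (2.3) every cell that meets this set is low.

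The expected number of low cells is at most $\sum_{i=1}^G(1-i/G)^S\le G/(S+1)$. The search in Step 3 uses at most $3^n$ queries for each low cell.

By Lemma 2.4, the polygonal path of Step 4 meets only low cells. It starts in a cell of $\mathcal C$, so it stays in the union of $\mathcal C$, where $F\ge\omega(Z_1)-e$. Its initial value is at most $\omega(Z_1)+e$. Hence Step 4 stops within $1+2e/(c\delta^3)$ steps.

The expected total is $O(h^{-n/2}+h^3\delta^{-3})$, and both terms have the stated order. $\square$

## 3. Lower Bound Analysis

In this section a query may return more: the germ of the function at the query point, and hence all its derivatives. Functions that agree near the point give the same answer. All our random functions take only finitely many values.

**Definition 3.1.** *A $(B,\kappa)$-puzzle of period $\ell_0$ on $R^N$ is a pair $(P,\tau)$ of $C^\infty$ functions, $\ell_0$-periodic in each variable, such that $0\le\tau\le1$, their derivatives of orders $0$ to $3$ are bounded in norm by $B$, and*
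$$\lambda_{min}\big(\nabla^2(P+t\tau)(v)\big)\le-\kappa\quad\text{whenever }\tau(v)<1\text{ and }0\le t\le1.\tag{3.1}$$
*A random puzzle is $T$-hard if, for every deterministic algorithm querying $P$, the first $T$ queries avoid $\operatorname{supp}\tau$ with probability at least $3/4$.*

We shall build a harder puzzle from independent copies of a given one. The new puzzle has three more blocks of variables and a chain of valleys. In each valley two blocks are near prescribed points, called keys, and the third block is free. Solving the copy attached to the valley reveals the next key, which lies in the free block.

### 3.1. The construction

We first fix smooth functions $\sigma$, $b$, $u$ and $\beta=1-u$ from $[0,\infty)$ to $[0,1]$, all constant near $0$. Let $\sigma=1$ on $[0,2]$ and $\sigma=0$ on $[3,\infty)$. Let $b\le1/2$, with $b(r)=e^{-8/(4-r)}$ on $[1,4)$ and $b=0$ on $[4,\infty)$. Then $b''>0$ on $[1,4)$ and $b''\ge|b'|$ on $[2,\infty)$. We choose $u$ and constants $R\ge5$, $0<c_0\le1$ with the following properties.

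**Property 1.** $u=0$ on $[0,1]$ and $u=1$ on $[R,\infty)$. On $(1,R)$, $u'>0$ and $\ln u$ is concave.

**Property 2.** $\beta\ge1/2$ on $[0,4]$, so that $b\le\beta$ everywhere. Also $u''\le b''/2$ on $[1,2]$.

**Property 3.** $\beta''\ge c_0|\beta'|$ on $[2,\infty)$. In particular $\beta''>0$ on $[2,3]$.

To obtain $u$, note that the primitive of a log-concave bump $\zeta$ is log-concave, because $\int_0^\infty\zeta(r-t)/\zeta(r)\,dt$ is nondecreasing where $\zeta(r)>0$. Let $\zeta_0$ be the primitive, normalized to rise from $0$ to $1$, of the bump $\exp(-1/((r-1)(2-r)))$ on $(1,2)$. On $(1,R)$ take $u'$ proportional to the log-concave function
$$\zeta_0(r)\exp\big(-1/(1-r^2/R^2)\big).$$
This gives Property 1. The normalizing integral tends to infinity with $R$, which gives Property 2 for large $R$. Finally, $-(\ln u')'$ is positive at $2$ and nondecreasing, which gives Property 3.

Now suppose that a $T$-hard random $(B,\kappa)$-puzzle of period $\ell_0$ on $R^N$ is given, with $T\ge1$. Let $d\ge1$ be an integer, $K\ge64$ a power of $8$, and $\ell$ a power of $2$, such that
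$$\ell^d\ge16(28R)^d\max\{T,K^2\},\qquad \ell K^{1/3}/\ell_0\text{ is an integer}.\tag{3.2}$$
Until the end of Lemma 3.4, constants depend only on $B$ and $d$.

**The keys.** The new variables are $y=(y^0,y^1,y^2)$, with each block in the torus $R^d/\ell\mathbb Z^d$. We write $y^j$ for $y^{j\bmod3}$. Put $k_0=k_1=0$. For $2\le j\le K$, choose $k_j$ independently and uniformly among the integer points of
$$[\ell/8,3\ell/8]^d\quad(j\text{ even}),\qquad[5\ell/8,7\ell/8]^d\quad(j\text{ odd}).$$
Call two points of the torus *remote* if their distance in every coordinate is at least $\ell/8$. Then $k_j$ is remote from $0$ for $j\ge2$, and from $k_{j-3}$ for $j\ge3$.

The keys are *separated* if $\operatorname{dist}(k_i,k_j)>3R$ whenever $i\ne j$ and $i\equiv j\pmod3$. A random key lies within distance $3R$ of a given point with probability at most $\xi=(28R/\ell)^d$. Thus separation fails with probability at most $K^2\xi\le1/16$.

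Put $r_j=\operatorname{dist}(y^j,k_j)$ for $0\le j\le K$, and $r_j=\infty$ for all other $j$. We write $\beta_j=\beta(r_j)$, and similarly $u_j$, $b_j$ and $\sigma_j$. These are smooth functions of $y$.

**The valleys.** Let $\nu_K=K$ and $\nu_j=1$ for $j\ne K$. Define
$$D_j=j\beta_j+\nu_jb_j,\qquad W(y)=-\sum_{j=1}^K\beta_{j-1}D_ju_{j+1},\tag{3.3}$$
$$\pi_j=\sigma_{j-1}\sigma_j(1-\sigma_{j+1})\quad(1\le j\le K),\qquad\pi_0=1-\sum_{j=1}^K\pi_j.$$
For $j\ge1$, both $\pi_j$ and the $j$th term of $W$ vanish near $y$ unless $r_{j-1},r_j\le R$.

**The guide.** Put $\rho_0=\sqrt{c_0/d}$ and $\alpha=1/(d\ell^2)$. Extend $t(\ell-t)/(2\ell^2)$ periodically from $[0,\ell]$, and convolve it with a fixed smooth probability density supported in $[-\rho_0,\rho_0]$. Call the result $\varphi_1$, and set $\varphi(w)=d^{-1}\sum_{l=1}^d\varphi_1(w_l)$. Then $0\le\varphi\le1$, its derivatives up to order three are bounded by $C$, its Hessian is diagonal, and
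$$\partial_l^2\varphi(w)=-\alpha\quad\text{if }\operatorname{dist}(w_l,\ell\mathbb Z)\ge\rho_0.\tag{3.4}$$

**The new puzzle.** Take copies $(P_j,\tau_j)$, $1\le j<K$, of the given puzzle, independent of each other and of the keys. For a large constant $\Lambda$, put
$$E(y,v)=\Lambda W(y)+\pi_0(y)\sum_{i=0}^2\varphi(y^i)+\sum_{j=1}^{K-1}\pi_j(y)\big[P_j(v)+\tau_j(v)\varphi(y^{j+1}-k_{j+1})\big],\tag{3.5}$$
$$\hat P(y,v)=K^{-1}E(y,K^{1/3}v),\qquad\hat\tau(y,v)=\pi_K(y).\tag{3.6}$$
If the keys are not separated, we replace $(\hat P,\hat\tau)$ by one fixed realization with separated keys.

### 3.2. Curvature and hardness

The first lemma describes the outer walls of the valleys.

**Lemma 3.2.** *Suppose that the keys are separated and $2\le r_i\le R$.*

*(a) The second derivative of $W$ in the radial direction from $k_i$, in the block $y^i$, is at most*
$$-\nu_i\beta_{i-1}u_{i+1}b''(r_i)-D_{i+1}u_{i+2}\beta''(r_i).$$

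*(b) There is a unit direction in this block along which $W$ has nonpositive second derivative and $\varphi(y^i-k)$ has second derivative $-\alpha$, both for $k=k_i$ and for every $k$ remote from $k_i$.*

*Proof.* No other key of this block is within distance $R$ of $y^i$. With the other two blocks fixed, (3.3) therefore reads locally
$$W=\text{const}-\lambda\, b(r_i)-\mu\,\beta(r_i),$$
where
$$\lambda=\nu_i\beta_{i-1}u_{i+1},\qquad\mu=D_{i+1}u_{i+2}+\big(i\beta_{i-1}u_{i+1}-\beta_{i-2}D_{i-1}\big).$$
The expression in parentheses is nonnegative. Indeed, if $\beta_{i-2}>0$, then $u_{i+1}=1$ by separation, and $D_{i-1}\le i\beta_{i-1}$ because $b\le\beta$ and $i-1<K$. This proves (a).

Let $w$ be the shortest representative of $y^i-k_i$. Replace its entries of modulus less than $\rho_0$ by zero, and normalize the result to a unit vector $z$. The angle $\vartheta$ between $z$ and $w$ satisfies $\sin^2\vartheta\le d\rho_0^2/4=c_0/4$. For $\psi=b$ or $\psi=\beta$, the second derivative of $\psi(r_i)$ along $z$ is
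$$\psi''\cos^2\vartheta+\frac{\psi'}{r_i}\sin^2\vartheta\ge|\psi'|\,(c_0\cos^2\vartheta-\sin^2\vartheta)\ge0.$$
Since $\lambda,\mu\ge0$, the assertion about $W$ follows. If $k=k_i$, then (3.4) applies to every coordinate in which $z$ is nonzero. If $k$ is remote from $k_i$, it applies to all coordinates, since $\ell/8-R\ge\rho_0$. $\square$

**Lemma 3.3.** *There are $\Lambda$ and $\hat B$, depending only on $B$ and $d$, for which $(\hat P,\hat\tau)$ is a $(\hat B,\hat\kappa)$-puzzle of period $\ell$ on $R^{N+3d}$, where*
$$\hat\kappa=\min\{(dK\ell^2)^{-1},\ \kappa K^{-1/3}\}.$$

*Proof.* Periodicity follows from (3.2). By separation, only a bounded number of terms in (3.3) and (3.5) are nonzero near any point. The derivatives of $W$ of orders $0$ to $3$ are thus bounded by $CK$, and those of $E-\Lambda W$ by $C$. The substitution of $K^{1/3}v$ multiplies the latter by at most $K$. This gives $\hat B$ once $\Lambda$ is fixed.

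Fix $t\in[0,1]$ and a point $(y,v)$ with $\pi_K(y)<1$, and put $E_t=E+tK\pi_K$. By (3.6), it suffices to find a unit $y$-direction along which $E_t$ has second derivative at most $-\alpha$, or a unit $v$-direction along which it has second derivative at most $-\kappa$.

Let $J$ be the largest $j\in\{1,\dots,K\}$ with $r_{j-1},r_j\le3$, and let $J=0$ if there is none. If $J\ge1$, then $r_{J+1}>3$, so $u_{J+1}\ge u(3)>0$.

*Case 1: $J=0$.* Near the point, $E_t=\Lambda W+\sum_i\varphi(y^i)$. If some $r_i$ lies in $[2,R]$, apply Lemma 3.2(b) with $k=0$. Otherwise $W$ vanishes near $y$, because $r_{j-1},r_j\le R$ would imply $r_{j-1},r_j<2$. One of $r_0,r_1$ exceeds $3$, so (3.4) applies to some coordinate of that block.

*Case 2: $J\ge1$ and $\max\{r_{J-1},r_J\}\ge2$.* We have $\beta_{J-1}\ge1/2$ and $D_J\ge J/2\ge\nu_J/2$. Apply Lemma 3.2(a) with $i=J$ if $r_J\ge2$, and with $i=J-1$ otherwise. Since $b''$ and $\beta''$ are positive on $[2,3]$, we obtain a unit direction along which $W$ has second derivative at most $-c\nu_J$.

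The function $\pi_K$ vanishes near $y$ unless $J=K$. Hence the Hessian of $E_t-\Lambda W$ with respect to $y$ has norm at most $C\nu_J$. For large $\Lambda$, the second derivative of $E_t$ is at most $-1$.

*Case 3: $J\ge1$ and $r_{J-1},r_J<2$.* Here $\pi_J=1$ near $y$, so $J<K$. Any two pairs of blocks have a block in common. By separation, $r_{j-1},r_j\le R$ is therefore possible only for $j\in\{J-1,J,J+1\}$. Also $\pi_{J-1}$ and $\pi_{J+1}$ vanish near $y$. Thus, locally,
$$E_t=\Lambda W(y)+P_J(v)+\tau_J(v)\varphi(y^{J+1}-k_{J+1}).$$
If $\tau_J(v)<1$, then (3.1) supplies a $v$-direction, since $0\le\varphi\le1$.

Suppose that $\tau_J(v)=1$. Near $y$, the function $W$ depends on the free block $y^{J+1}$ only through $r_{J+1}$ and $r_{J-2}$. If both exceed $R$, then $W$ is locally independent of this block, and (3.4) applies to some coordinate of $y^{J+1}-k_{J+1}$. If one of them lies in $[2,R]$, apply Lemma 3.2(b) with $k=k_{J+1}$.

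There remains the junction of two valleys, where $r_{J-2}<2$. Since $k_{J+1}$ is remote from $k_{J-2}$, the Hessian of $\varphi(y^{J+1}-k_{J+1})$ in the free block is $-\alpha I$. Moreover $r_{J+1}>R$, and (3.3) becomes
$$W=D_{J-1}u_{J-2}u_J+(\beta_{J-1}-b_{J-1})u_J-\beta_{J-1}b_J-J\beta_{J-1}.\tag{3.7}$$
If $r_{J-2}\le1$ or $r_J\le1$, the Hessian of $W$ in the free block is zero, and any unit direction in that block will do.

Otherwise $r_{J-2},r_J\in(1,2)$. Move the blocks $y^{J-2}$ and $y^J$ radially with velocities $z_1$ and $z_2$, where $z_1^2+z_2^2=1$, chosen so that the first derivative of $u_{J-2}u_J$ is zero. This product is positive and log-concave along the line, so its second derivative is nonpositive. By Property 2, the other terms of (3.7) have second derivative
$$z_2^2\big[(\beta_{J-1}-b_{J-1})u''(r_J)-\beta_{J-1}b''(r_J)\big]\le-\tfrac14z_2^2\min_{[1,2]}b''.$$
For large $\Lambda$, the second derivative of $E_t$ is at most $-\alpha z_1^2-z_2^2\le-\alpha$. $\square$

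**Lemma 3.4.** *The random puzzle $(\hat P,\hat\tau)$ is $KT/4$-hard.*

*Proof.* Fix a deterministic algorithm. Since (3.6) is a known rescaling, we may suppose that it queries $E$. We use (3.5) for all choices of keys, and account for failure of separation at the end.

Consider the following game, with a counter $j$ that starts at $1$. When a query $(y,v)$ is made, the counter is increased repeatedly as long as $j<K$ and
$$r_{j+1}\le R\quad\text{or}\quad v\in\operatorname{supp}\tau_j.\tag{3.8}$$
If it reaches $K$, the game stops. Otherwise the query is *answered in phase $j$* by the germ of $E^{(j)}$. This function is obtained from $E$ by replacing $\tau_j$, and all $\beta_i,b_i,\sigma_i$ with $i>j$, by zero. The answer depends only on $k_0,\dots,k_j$, on the first $j-1$ copies, and on the germ of $P_j$ at $v$.

Call a query answered in phase $j$ *lucky* if $r_{i-1},r_i\le R$ for some $i\ge j+3$. If a query is answered and is not lucky, then all terms of index greater than $j$ vanish near it. For the indices $j+1$ and $j+2$ this is because (3.8) fails. The functions $\beta_{j+1}$, $\sigma_{j+1}$ and $\tau_j$ also vanish near it. Hence the answer is the true germ of $E$, and the query is outside $\operatorname{supp}\pi_K$.

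Fix $i$ and the number of a query. Whether this query is answered in a phase $j\le i-3$, and its position if so, are determined by the copies and by $k_0,\dots,k_{i-2}$. These are independent of $k_{i-1}$ and $k_i$. So the probability of a lucky query among the first $KT/4$ is at most
$$(KT/4)\,K\,\xi^2\le1/1024.$$

Next, condition on $k_0,\dots,k_j$ and on the first $j-1$ copies. These data determine whether phase $j$ is reached, and the history until then. Suppose it is reached. Starting with the pending query, let the algorithm run for $T$ queries with answers from $E^{(j)}$, ignoring (3.8). This is a deterministic algorithm querying $P_j$, and it does not use $k_{j+1}$. The probability that one of these queries satisfies (3.8) is at most $1/4+T\xi\le1/2$.

Let $X_j=1$ if phase $j$ is never reached or at least $T$ queries are answered in it, and let $X_j=0$ otherwise. We have shown that $X_j=1$ with probability at least $1/2$, conditionally on data that determine $X_1,\dots,X_{j-1}$. Hence $\sum_{j<K}X_j$ stochastically dominates a binomial variable with parameters $K-1$ and $1/2$. By Chebyshev's inequality, the sum is less than $K/4$ with probability at most $4(K-1)/(K-2)^2\le1/8$. When the sum is at least $K/4$, the first $KT/4$ queries are all answered.

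Thus, except with probability at most $1/16+1/1024+1/8<1/4$, the keys are separated and the first $KT/4$ queries are answered and not lucky. They are then the queries of the true run, and they avoid the support of $\hat\tau$. $\square$

### 3.3. Iteration and passage to a bounded level set

When the second term in $\hat\kappa$ is the smaller, one application of the construction changes $T\kappa^3$ only by a constant factor. This is why the inner levels cost so little.

**Lemma 3.5.** *Fix integers $d\ge7$ and $m\ge0$, and put $\eta=(4/5)^m$ and $N=3d+36m+1$. There are $B,c>0$ such that, for every small $\kappa_*>0$, there are a random $1$-periodic function $P_*\in C^\infty(R^N)$ and a random $1$-periodic set $Z_*$ with the following properties.*

*(a) The derivatives of $P_*$ of orders $0$ to $3$ are bounded by $B$, and $\lambda_{min}(\nabla^2P_*)\le-\kappa_*$ outside $Z_*$.*

*(b) For every deterministic algorithm querying $P_*$, the first $\lfloor c\kappa_*^{-(3-6/d-2\eta)}\rfloor$ queries avoid $Z_*$ with probability at least $3/4$.*

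*Proof.* Constants now depend on $d$ and $m$. We claim that for all large $s$ there is a $T$-hard random $(B,\kappa)$-puzzle on $R^{36m+1}$, whose period $\ell_0$ is a power of $2$, with
$$B=O(1),\qquad\kappa\asymp s^{-1},\qquad T\asymp s^{3-3\eta},\qquad\ell_0=O(s^{1/4}).\tag{3.9}$$

For $m=0$, take period $4$. Let $\tau=1$ on $[-1/4,1/4]$ and $\tau=0$ on $[1/3,11/3]$. Let $P$ be a large multiple of a smoothed periodic parabola, so that $P''\le-1-\max|\tau''|$ on $[1/4,15/4]$. Shift the pair by a uniformly chosen element of $\{0,1,2,3\}$. The four supports are disjoint, so this puzzle is $1$-hard. It satisfies (3.1) with $\kappa=1/s$.

Given (3.9), apply the construction with blocks of dimension $d'\in\{12,d\}$. Let $K$ be the largest power of $8$ not exceeding $s^{3/2-9/d'}$. Let $\ell$ be the least power of $2$ with $\ell^{d'}\ge16(28R)^{d'}s^3$. For large $s$ we have $K\ge64$ and $T,K^2\le s^3$. Also $\ell K^{1/3}\asymp s^{1/2}$ is a power of $2$ larger than $\ell_0$. Thus (3.2) holds, and Lemmas 3.3 and 3.4 give a $\hat T$-hard puzzle with
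$$\hat B=O(1),\qquad\hat\kappa\asymp s^{-3/2+3/d'},\qquad\hat T\asymp s^{9/2-9/d'-3\eta},\qquad\ell\asymp s^{3/d'}.\tag{3.10}$$
For $d'=12$, this is (3.9) with $m+1$, $s^{5/4}$ and $4\eta/5$ in place of $m$, $s$ and $\eta$. The claim follows by induction.

Finally use (3.10) with $d'=d$. Put $P_*(\theta)=\ell^{-3}\hat P(\ell\theta)$ and $Z_*=\ell^{-1}\operatorname{supp}\hat\tau$. The derivatives up to order three remain bounded. The curvature bound becomes $\hat\kappa/\ell\asymp s^{-3/2}$, and $\hat T\asymp(s^{3/2})^{3-6/d-2\eta}$. It remains to take for $s$ a small constant multiple of $\kappa_*^{-2/3}$. $\square$

One more variable suffices to place the torus at the bottom of a valley in $R^n$.

**Lemma 3.6.** *For $n\ge2$ there are an open set $U\subset(-2,2)^n$, a diffeomorphism $\Phi:(R/\mathbb Z)^{n-1}\times(-1,1)\to U$, and a smooth function $V$ on $R^n$ with bounded third derivatives, such that*

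*(a) $V(\Phi(\theta,t))=t^2$, and $V\ge1$ outside $U$;*

*(b) $\max\{\|\nabla V\|,-\lambda_{min}(\nabla^2V)\}\ge c>0$ on the set $\{V\ge1/16\}$.*

*Proof.* Define $q_1=x_1$ and $q_{i+1}=2(q_i^2+x_{i+1}^2-1)$, and let $U=\{|q_n|<1\}$. Given $(\theta,t)$, set $q_n=t$ and, for $i=n-1,\dots,1$,
$$(q_i,x_{i+1})=\sqrt{1+q_{i+1}/2}\;(\cos2\pi\theta_i,\ \sin2\pi\theta_i).$$
By induction all the radii lie in $(0,\sqrt2)$. With $x_1=q_1$, this defines a diffeomorphism $\Phi$ onto $U$.

Consider a critical point of $q_n^2$ with $q_n\ne0$. Then $\nabla q_n=0$. Let $i<n$ be the largest index with $\nabla q_i\ne0$. From $\nabla q_{i+1}=0$ we get $q_i=x_{i+1}=0$. Hence $q_{i+1}=-2$ and $q_l\ge6$ for $l>i+1$. When only $x_{i+1}$ varies, $q_n^2$ is a function, with positive derivative, of $q_{i+1}^2=4(1-x_{i+1}^2)^2$. Its second derivative at the critical point is therefore negative. By compactness, (b) holds for $q_n^2$ within $[-2,2]^n$.

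If $|x_l|\ge2$, then $|q_l|\ge2$, and $q_i\ge6$ for all $i\ge\max\{l,2\}$. The chain rule gives $\operatorname{sign}(x_l)\,\partial_l(q_n^2)\ge1$. Choose a smooth odd nondecreasing $\psi_1$ that is the identity on $[-3,3]$ and constant on $[4,\infty)$. Choose a smooth even convex $\psi_2$ that vanishes on $[-2,2]$ and has slope $1$ on $[3,\infty)$. Put
$$V(x)=q_n(\psi_1(x_1),\dots,\psi_1(x_n))^2+\sum_{l=1}^n\psi_2(x_l).$$
This function has bounded third derivatives and equals $q_n^2$ on $[-2,2]^n$. Outside this cube, $V\ge1$ and $\|\nabla V\|\ge1$. $\square$

We can now prove the lower bound.

**Theorem 3.7.** *Let $d\ge7$, $m\ge0$ and $n\ge3d+36m+2$ be integers. There are positive constants $L_0,c,\delta_0$, depending only on $n,d,m$, such that for $L\ge L_0$, $\varepsilon>0$, $\gamma\ge0$ and $\delta=\varepsilon+\gamma\le\delta_0$,*
$$Q_n(L;\varepsilon,\gamma)\ge c\,\delta^{-\left(3-6/d-2(4/5)^m\right)}.$$
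*The bound holds even if the functions are $C^\infty$ and queries return germs.*

*Proof.* Take $P_*$ and $Z_*$ from Lemma 3.5, with $\kappa_*$ to be chosen. Add unused variables so that they are defined on $R^{n-1}$. Let $\chi$ be smooth, equal to $1$ on $[-1/3,1/3]$ and supported in $[-1/2,1/2]$. Writing $x=\Phi(\theta,t)$ on $U$, define
$$f(x)=AV(x)+\chi(t)P_*(\theta),$$
where the second term is extended by zero outside $U$. The derivatives of that term of orders $0$ to $3$ are bounded independently of $\kappa_*$. By Lemma 3.6 we can fix $A$ so large that, for $\delta\le1$, every point satisfying (1.2) has $V<1/16$, and so that $f\ge f(\Phi(0,0))+1$ outside $U$.

Let $x$ satisfy (1.2). Then $x=\Phi(\theta,t)$ with $|t|<1/4$, and $f\circ\Phi=At^2+P_*(\theta)$ nearby. For a unit $\theta$-direction $z$, the chain rule gives
$$z^T\nabla^2P_*(\theta)z=(\partial_z\Phi)^TH(x)\,\partial_z\Phi+g(x)^T\partial_z^2\Phi\ge-C_1\delta,$$
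where $C_1$ depends only on $n$. We choose $\kappa_*=2C_1\delta$. Then $\theta\in Z_*$.

A query of $f$ at $\Phi(\theta,t)$ can be answered by one query of $P_*$ at $\theta$, and a query outside $U$ needs none. Let $T_*$ be the number in Lemma 3.5(b). For every deterministic algorithm, with probability at least $3/4$ none of the first $T_*$ queries satisfies (1.2). By averaging, every randomized algorithm needs at least $3T_*/4$ queries in expectation on some realization of $f$.

Finally, $\tilde f(x)=f(\Phi(0,0)+5\sqrt n\,x)$ belongs to $\mathcal F_n(L_0)$ for an $L_0$ independent of $\delta$. A point satisfying (1.2) for $\tilde f$ corresponds to one satisfying (1.2) for $f$. So the same bound holds for $\tilde f$. $\square$

Our main result follows.

**Theorem 3.8.** *There are absolute constants $n_0$ and $C_0$ with the following property. For each $n\ge n_0$ there is $L_n$ such that, for $L\ge L_n$, all sufficiently small $\varepsilon>0$ and all $0\le\gamma\le\sqrt\varepsilon$,*
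$$c\,(\varepsilon+\gamma)^{-3+\frac{18}n+\frac{C_0\ln n}{n^2}}\le Q_n(L;\varepsilon,\gamma)\le C\,(\varepsilon+\gamma)^{-3+\frac{18}{n+6}},$$
*where $c$ and $C$ depend only on $n$ and $L$.*

*Proof.* The upper bound is Theorem 2.6. In Theorem 3.7 take $m=\lceil9\ln n\rceil$ and $d=\lfloor(n-36m-2)/3\rfloor$. For large $n$ we have $d\ge7$, $(4/5)^m\le n^{-2}$ and $6/d=18/n+O(\ln n/n^2)$. $\square$

**Remark 3.9.** (1) Under the hypotheses of Theorem 3.8, the exponent of $1/\varepsilon$ is $3-18/n+O(\ln n/n^2)$ for the exact test $\gamma=0$. It is $3/2-9/n+O(\ln n/n^2)$ for the customary choice $\gamma=\sqrt\varepsilon$. With $d=13$ and $m=3$, Theorem 3.7 gives an exponent above $3/2$ for the exact test in every dimension $n\ge149$.

(2) A deterministic method can query all cells, move to the best one, and then take cubic steps. By (2.3) and Lemma 2.4 this costs $O(h^{-n}+h^3\delta^{-3})$, which is $O(\delta^{-3+9/(n+3)})$ for $h\asymp\delta^{3/(n+3)}$.

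## 4. Consequences for the Steplength Method

NSOSM [13, Algorithm 2.3] computes a descent pair $(s_k,d_k)$ and sets $x_{k+1}=x_k+\alpha_ks_k+\sqrt{\alpha_k}\,d_k$. Here $\alpha_k$ is the first of $1,1/2,1/4,\dots$ for which
$$f(x_{k+1})\le\max_{0\le j\le\min\{k,M\}}f(x_{k-j})+\rho\alpha_k\big(g_k^Ts_k+\tfrac12d_k^TH_kd_k\big),\tag{4.1}$$
with $0<\rho<1$, $g_k=g(x_k)$ and $H_k=H(x_k)$. Put $\mu_k=\max\{0,-\lambda_{min}(H_k)\}$. Lemma 3.2 and formulas (2.6)–(2.10) of [13] give
$$g_k^Ts_k\le-c\|g_k\|^2,\quad\|s_k\|\le C\|g_k\|,\quad g_k^Td_k\le0,\quad d_k^TH_kd_k\le-c\mu_k^2,\quad\|d_k\|^2\le C\mu_k.\tag{4.2}$$
The constants depend only on $n$, on the eigenvalue floor used by the method, and on a bound for $\|H\|$ on the level set. We assume exact arithmetic.

**Example 4.1.** NSOSM need not pass the exact test at all. Let $f(x)=(1-\|x\|^2)^4$ on $R^2$, put $t_k=1-\|x_k\|^2$, and let $t_0>0$ be small. If $0<t_k\le t_0$, then
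$$g_k=-8t_k^3x_k,\qquad H_k=-8t_k^3I+48t_k^2x_kx_k^T,\qquad\mu_k=8t_k^3.$$
By (4.2), $|t_{k+1}-t_k|\le Ct_k^{3/2}\le t_k/2$, so $t_{k+1}>0$. Since $f(x_{k+1})\le f(x_0)$, also $t_{k+1}\le t_0$. Hence every $H_k$ has a negative eigenvalue.

The perturbation (2.1) removes this difficulty.

**Proposition 4.2.** *Let $f\in\mathcal F_n(L)$ and $0<\varepsilon\le1/4$. Applied to $F$ from $x_0=0$, NSOSM reaches a point satisfying (1.2) for $f$ with $\gamma=0$ within $C(M+1)\varepsilon^{-3}$ iterations. The constant may depend on $f$, $\rho$ and the eigenvalue floor, but not on $\varepsilon$.*

*Proof.* In this proof $g_k$, $H_k$ and $\mu_k$ refer to $F$. The iterates stay in $\Omega$, so $w_k=\max\{\|g_k\|,\mu_k\}$ is bounded independently of $\varepsilon$. By (4.2) and Taylor's theorem, for $0<a\le1$,
$$F(x_k+as_k+\sqrt a\,d_k)-F(x_k)\le a\big(g_k^Ts_k+\tfrac12d_k^TH_kd_k\big)+C(aw_k)^{3/2}.$$
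The coefficient of $a$ is at most $-cw_k^2$. So (4.1) holds for all trial values $a\le cw_k$, and $\alpha_k\ge cw_k$ after decreasing $c$.

By Lemma 2.3, $w_k>\varepsilon/6$ until the test is passed. Each new value is then at least $c\varepsilon^3$ below the maximum in (4.1). This maximum is nonincreasing, and so it falls by at least $c\varepsilon^3$ in every $M+1$ iterations. The result follows because $F(0)-\min F\le f(0)-\min f+1$. $\square$

## 5. Conclusions

We have bounded the cost of the exact second-order stopping test on the class $\mathcal F_n(L)$. After a small perturbation of the objective, the steplength method of Zhou and Sun passes the test in $O(\varepsilon^{-3})$ iterations. For large $n$ and $L\ge L_n$, no randomized method, with derivatives of any order, can lower the worst-case exponent $3$ by more than $18/n+O(\ln n/n^2)$. Algorithm 2.5 lowers it by $18/(n+6)$.

The constants in these bounds depend on the dimension, and the lower bound says nothing about small $n$. We have not determined whether $3n/(n+6)$ is the exact randomized exponent, or whether deterministic methods can gain more than about $9/n$.
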